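# The Decidability Frontier for Semantic Tree-Width under Guarded Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedikt, Bourhis, and Vanden Boom showed how to decide whether a Boolean conjunctive query is equivalent to a union of acyclic queries under constraints in the guarded fragment. We determine how far this extends to tree-width $k\ge1$. For relations of arity at most $r$, equivalence to a union of queries of tree-width at most $k$ is decidable if $k=1$ or $k\ge r-1$, and undecidable otherwise. Equivalence to a single acyclic query, or to a single query of tree-width at most $k$, is undecidable already for binary relations. When the constraints are guarded tuple-generating dependencies, both tree-width problems are decidable for all $k$ and $r$.

## 1 Introduction

Guarded logics give an expressive and decidable language for integrity constraints. The guarded fragment (GF) [ANB98] contains the inclusion dependencies and allows disjunction and negation, yet containment of conjunctive queries (CQs) relative to GF constraints is decidable [BGO14]. One use of constraints is to replace a query by a cheaper one that agrees with it wherever the constraints hold. The classical cheap queries are the acyclic ones and those of bounded tree-width.

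Can we tell whether such a replacement exists? Benedikt, Bourhis, and Vanden Boom gave one answer as an application of their work on definability in guarded fixpoint logics [BBV19, Section 4.3]. Given a finite set $\Sigma$ of GF sentences and a Boolean CQ $Q$, it is 2-ExpTime-complete to decide whether $Q$ is equivalent under $\Sigma$ to a *union of acyclic* CQs.

More is known for guarded tuple-generating dependencies (TGDs), which have no disjunction. There one can decide equivalence to a *single* acyclic CQ [BGP16]. One can also decide equivalence to a union of CQs of *tree-width at most $k$*, provided that $k\ge r-1$, where $r$ is the maximum arity [BDF+20]. This suggests two ways of strengthening the theorem for GF.

In this work we show that both strengthenings fail, and we locate the failure exactly. For Boolean queries without constants, $k\ge1$, and $r\ge2$, the results are as follows.

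| Constraints | Target | Decidable |
|---|---|---|
| GF | union of CQs of tree-width $\le k$ | iff $k=1$ or $k\ge r-1$ |
| GF | one CQ of tree-width $\le k$, or one acyclic CQ | never |
| guarded TGDs | one CQ, or a union, of tree-width $\le k$ | always |

Our main theorem is the lower bound in the first row. Its smallest case is tree-width two and arity four. For each $k\ge 2$, the query is the $(k+2)$-clique, the constraints that use disjunction are fixed, and the input is only a set of inclusion dependencies. The replacement query may use every relation in the signature.

The proof uses inclusion dependencies to generate an infinite tree of candidate solutions to an instance of Post's correspondence problem, together with $k$ extra elements called hubs. A query of tree-width $k$ cannot match the wide atoms that generate this structure. The disjunctive constraints make a query entail $Q$ exactly when it has no homomorphism to a fixed finite template, in which the value of a hub is a pair of function tables. A solution gives a query of tree-width two that applies the same functions along two paths and demands different results. The main work is to show that without a solution, *every* query of tree-width $k$ that holds in the structure maps to the template.

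### Related work

Without constraints, equivalence to a CQ of tree-width $k$ is decided by computing the core [DKV02]. Barceló, Gottlob, and Pieris [BGP16] proved that semantic acyclicity is decidable for guarded TGDs and undecidable for full TGDs, which need not be guarded. Barceló, Dalmau, Feier, Lutz, and Pieris [BDF+20] proved 2-ExpTime-completeness of the tree-width problem for guarded TGDs when $k\ge r-1$. Our upper bound for that range is a routine adaptation of the known unravelling argument. Our contribution for unions concerns $k<r-1$.

Several of our tools are borrowed. Expressing homomorphisms to a template by disjunctive rules comes from [FV98, BCLW14]. The families of partial maps in Section 4.1 are winning strategies in the existential pebble game, whose link with tree-width is described in [DKV02]. Two paths synchronized through relations that the target cannot use appear in the counterexample to uniform interpolation in [BBV19, Section 6.2]. Section 5 uses the fact that a CQ true in several structures is true in their product. Similar ideas underlie undecidability results for query inseparability [BLR+19], where CQs and unions also behave differently, and for concept learning [FJL+19].

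### Organization

Section 2 defines the problems. Section 3 gives the construction shared by our two reductions. Section 4 treats unions and guarded TGDs, Section 5 treats single queries, and Section 6 concludes.

## 2 Preliminaries

Signatures are finite and relational, with no constants and no nullary relations. Structures are nonempty and may be infinite. We write $\mathfrak A\to\mathfrak B$ if there is a homomorphism from $\mathfrak A$ to $\mathfrak B$. A tuple is *guarded* if its elements are all equal or all occur in one atom.

**Queries and tree-width.** A *CQ* is an existentially closed conjunction of relational atoms. We identify a CQ $T$ with the finite structure formed by its variables and atoms, so $\mathfrak A\models T$ iff $T\to\mathfrak A$. A *union* is a finite, possibly empty, disjunction of CQs.

A structure has *tree-width at most $k$* if it has a tree decomposition with at most $k+1$ elements in each bag. Here each atom must lie within a bag, and the bags containing any given element must form a nonempty subtree. Tree-width depends only on the Gaifman graph, which joins distinct elements occurring in a common atom. A graph of tree-width at most $k$ is $(k+1)$-colourable. When all relations are at most binary, the acyclic CQs are those of tree-width at most one.

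**Constraints.** GF is built from relational atoms and equalities using Boolean connectives and quantification $\exists\bar y\,(\alpha\wedge\phi)$, where the atom $\alpha$ contains all free variables of $\phi$.

A *TGD* is a sentence $\forall\bar x\,(\beta(\bar x)\to\exists\bar y\,\eta(\bar x,\bar y))$, where the body $\beta$ and head $\eta$ are nonempty conjunctions of relational atoms. We omit the universal quantifiers. A TGD is *guarded* if some body atom contains all of $\bar x$. It is an *inclusion dependency* if body and head are single atoms without repeated variables.

Boolean combinations of GF sentences, guarded TGDs, and CQs belong to the guarded negation fragment (GNF). Satisfiability for GNF is decidable, and GNF has the finite model property [BCS15].

**Definability problems.** We write $Q\equiv_\Sigma Q'$ if $Q$ and $Q'$ agree on all models of $\Sigma$. For unions of CQs, the finite model property shows that this is the same as agreeing on all finite models. Our results therefore also hold over finite structures.

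Fix $k,r\ge1$. Both problems below take as input a signature of arity at most $r$, together with a finite set $\Sigma$ of GF sentences and a CQ $Q$ over it.

- $\mathrm{Union}(k,r)$ asks whether $Q\equiv_\Sigma U$ for some union $U$ of CQs of tree-width at most $k$.
- $\mathrm{Single}(k,r)$ asks whether $Q\equiv_\Sigma T$ for some CQ $T$ of tree-width at most $k$.

**Lemma 2.1.** *Let $\Sigma$ be a set of first-order sentences. A CQ $Q$ is $\Sigma$-equivalent to a union of CQs of tree-width at most $k$ iff every model of $\Sigma\wedge Q$ satisfies some CQ $T$ of tree-width at most $k$ with $\Sigma\wedge T\models Q$.*

*Proof.* From left to right, take for $T$ a disjunct of the union. From right to left, compactness shows that finitely many such $T$ suffice for all models of $\Sigma\wedge Q$. Their union is $\Sigma$-equivalent to $Q$. ∎

## 3 Undecidability via templates and seeds

Both reductions turn definability into a question about homomorphisms to a finite structure. We describe this step first.

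Let $\sigma$ and $\tau$ be disjoint signatures. A *template* is a finite $\sigma$-structure $\mathfrak B$. A *seed* $\omega$ is a finite disjunction of sentences $\exists\bar x\,G(\bar x)$ with $G\in\tau$. Introduce a fresh unary *colour predicate* $P_b$ for each element $b$ of $\mathfrak B$. Let $\Gamma(\mathfrak B,\omega)$ consist of the GF sentences

$$R(x_1,\dots,x_n)\ \to\ \omega\ \vee\bigvee_{(b_1,\dots,b_n)\in R^{\mathfrak B}}\big(P_{b_1}(x_1)\wedge\dots\wedge P_{b_n}(x_n)\big)\qquad(R\in\sigma),$$

$$P_b(x)\wedge P_{b'}(x)\ \to\ \omega\qquad(b\ne b').$$

These say that the seed holds unless the colours describe a homomorphism to $\mathfrak B$.

**Lemma 3.1.** *Let $\Delta$ be a finite set of TGDs, each with a single $\tau$-atom as body and a single $(\sigma\cup\tau)$-atom as head. Let $Q$ be a CQ over $\sigma$ such that $\Delta\wedge\omega\models Q$ and $Q\not\to\mathfrak B$. Put $\Sigma=\Gamma(\mathfrak B,\omega)\cup\Delta$, and let $T$ be a CQ over $\sigma$.*

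1. *If $\Delta\wedge\omega\models T$ and $T\not\to\mathfrak B$, then $T\equiv_\Sigma\omega\equiv_\Sigma Q$.*
2. *If $T\to\mathfrak B$, then $\Sigma\wedge T\not\models Q$.*
3. *Every model of $\Delta\wedge\omega$, expanded by empty colour predicates, satisfies $\Sigma\wedge Q$.*

*Proof.* (1) Consider a model of $\Sigma$ in which $\omega$ fails. Every element occurring in a $\sigma$-atom has exactly one colour. Sending each such element to its colour, and the other elements anywhere, maps the $\sigma$-reduct homomorphically to $\mathfrak B$. Hence $T$ fails in this model. So $\Sigma\wedge T\models\omega$, and $\Sigma\wedge\omega\models T$ holds by assumption. The same argument applies to $Q$.

(2) Colour the structure $T$ according to a homomorphism to $\mathfrak B$, and leave the relations of $\tau$ empty. The result satisfies $\Sigma\wedge T$. It does not satisfy $Q$, since otherwise $Q\to T\to\mathfrak B$.

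(3) Every sentence of $\Gamma(\mathfrak B,\omega)$ follows from $\omega$, and $Q$ follows from $\Delta\wedge\omega$. ∎

## 4 Identifying unions of bounded tree-width

**Theorem 4.1.** *For $k,r\ge1$, the problem $\mathrm{Union}(k,r)$ is decidable iff $k=1$ or $k\ge r-1$.*

Section 4.1 proves the lower bound and Section 4.2 the upper bounds. Section 4.3 shows that the lower bound disappears for guarded TGDs.

### 4.1 Lower bound

An instance of Post's correspondence problem (PCP) is a finite list of pairs $(g_j^1,g_j^2)$ of nonempty binary words. A *solution* is a nonempty sequence $j_1,\dots,j_m$ with $g^1_{j_1}\cdots g^1_{j_m}=g^2_{j_1}\cdots g^2_{j_m}$. The existence of a solution is undecidable [Pos46].

**Theorem 4.2.** *Fix $k\ge2$ and let $Q=\exists x_1\dots x_{k+2}\bigwedge_{a<b}E(x_a,x_b)$. There is a fixed finite set $\Gamma$ of GF sentences with the following property. From a PCP instance one can compute a finite set $\Delta$ of inclusion dependencies such that $\Sigma=\Gamma\cup\Delta$ has maximum arity $k+2$ and:*

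1. *if the instance has a solution, then $Q$ is $\Sigma$-equivalent to a single CQ of tree-width at most two;*
2. *otherwise, $Q$ is not $\Sigma$-equivalent to any union of CQs of tree-width at most $k$.*

By replacing each letter $c$ with $c^k$, we may assume that all words in the instance have length divisible by $k$.

#### The inclusion dependencies

We write out a candidate solution one letter at a time, in two rows. A *step* is a triple $p=(j,s,\ell)$ with $s\in\{1,2\}$ and $0\le\ell<|g_j^s|$. Its *row* is $s(p)=s$. Its *letter* $c(p)$ is the letter at position $\ell$ of $g_j^s$, counting from zero. Its *hub index* is $i(p)=\ell\bmod k$.

Order the steps of each pair $j$ lexicographically by $(s,\ell)$. We say that $p'$ *follows* $p$ if it is the next step of the same pair, or if $p$ is the last step of a pair and $p'$ is the first step of any pair. We add a start symbol $*$, which is followed by the first step of every pair.

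The signature $\sigma$ has unary relations $I,D$ and binary relations $E,N_s,R_{s,c}$, for $s\in\{1,2\}$ and $c\in\{0,1\}$. The signature $\tau$ has relations $G$, $W_*$, and $W_p$ for each step $p$, all of arity $k+2$. The seed is $\omega=\exists\bar x\,G(\bar x)$. Writing $\bar z=z_0,\dots,z_{k-1}$, let $\Delta$ consist of:

$$\begin{aligned}
G(x_1,\dots,x_{k+2})&\to E(x_a,x_b)&&\text{for }a<b,\\
G(x_1,\dots,x_{k+2})&\to\exists y\bar z\;W_*(x_1,y,\bar z),\\
W_*(x,y,\bar z)&\to I(y),\\
W_p(x,y,\bar z)&\to\exists y'\;W_{p'}(y,y',\bar z)&&\text{if $p'$ follows $p$, allowing $p=*$},\\
W_p(x,y,\bar z)&\to N_{s(p)}(x,y)&&\text{for each step }p,\\
W_p(x,y,\bar z)&\to R_{s(p),c(p)}(y,z_{i(p)})&&\text{for each step }p,\\
W_p(x,y,\bar z)&\to D(y)&&\text{if $p$ is the last step of a pair.}
\end{aligned}$$

The first line gives $\Delta\wedge\omega\models Q$.

Let $\mathfrak A$ be the structure freely generated from the seed. It has three kinds of elements:

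- the elements $d_1,\dots,d_{k+2}$ of the clique;
- the *hubs* $z_0,\dots,z_{k-1}$;
- the *nodes*, which are the sequences $*p_1\cdots p_n$, with $n\ge0$, in which each entry follows the previous one.

Its $\tau$-atoms are $G(\bar d)$, $W_*(d_1,*,\bar z)$, and $W_p(u,up,\bar z)$ for each node $up$. Its $\sigma$-atoms are those that $\Delta$ then requires. Thus $\mathfrak A$ satisfies $\Delta\wedge\omega$ and maps homomorphically into every model of $\Delta\wedge\omega$. Each of its $\tau$-atoms contains $k+2$ distinct elements.

Each node $v$ names three words. For $s=1,2$, the word $v[s]$ lists the letters of the steps of $v$ in row $s$. The word $v[0]$ is the previous content of the row just extended, with $*[0]$ empty. So for $v=up$ and $s=s(p)$ we have

$$v[0]=u[s],\qquad v[3-s]=u[3-s],\qquad v[s]=v[0]\,c(p),\qquad |v[0]|\equiv i(p)\pmod k.\tag{1}$$

The instance has a solution iff some node $v$ satisfies $D(v)$ and $v[1]=v[2]$.

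#### The template

The template replaces words by elements of a finite set $M$. We choose $M$ large enough to imitate any small set of words.

Let $\mathfrak W$ be the structure on $\{0,1\}^*$ with the binary relations

$$F_{i,c}=\{(u,uc):|u|\equiv i\pmod k\}\qquad(0\le i<k,\ c\in\{0,1\}).$$

For a structure $\mathfrak X$ in this signature, let $\mathfrak X^{-i}$ be its reduct without $F_{i,0}$ and $F_{i,1}$. Each connected component of $\mathfrak W^{-i}$ is a binary tree with at most $k$ levels.

For a set $X$ of words, let $C_i(X)$ be the union of the components of $\mathfrak W^{-i}$ that meet $X$. Let $C(X)$ be the substructure of $\mathfrak W$ induced by $\bigcup_iC_i(X)$. For $1\le|X|\le3(k+1)$, the structures $C(X)$ have bounded size, and so fall into finitely many isomorphism types.

Let $\mathfrak M$, with domain $M$, be the disjoint union of one structure of each of these types. It is finite and depends only on $k$. Each $F_{i,c}^{\mathfrak M}$ is a partial function on $M$.

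The domain of the template $\mathfrak B$ has three disjoint parts: the numbers $0,\dots,k$, the triples $a=(a_0,a_1,a_2)\in M^3$, and the pairs $f=(f_0,f_1)$ of partial functions on $M$. The relation $E$ holds between distinct numbers. The other relations hold of triples $a,b$ and pairs $f$ as follows:

$$\begin{aligned}
N_s(a,b)&\iff b_0=a_s\text{ and }b_{3-s}=a_{3-s},&\qquad I(a)&\iff a_1=a_2,\\
R_{s,c}(a,f)&\iff f_c(a_0)\text{ is defined and equals }a_s,& D(a)&\iff a_1\ne a_2.
\end{aligned}$$

A $(k+2)$-clique is not $(k+1)$-colourable, so $Q\not\to\mathfrak B$. We put $\Gamma=\Gamma(\mathfrak B,\omega)$, which does not depend on the instance. Lemma 3.1 now applies.

#### Instances with a solution

**Lemma 4.3.** *If the instance has a solution, there is a CQ $T$ over $\sigma$ of tree-width at most two with $T\to\mathfrak A$ and $T\not\to\mathfrak B$.*

The query is a ladder. Its two rails are copies of the branch of $\mathfrak A$ that spells the solution, and its rungs pass through copies of the hubs.

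*Proof.* Take a node $*p_1\cdots p_n$ that satisfies $D$ and whose two rows both equal $c_1\cdots c_L$. Let $t(s,\ell)$ be the position in $p_1\cdots p_n$ of the $\ell$-th step in row $s$.

The variables of $T$ are $y_1,\dots,y_L$ and $x_t^s$, for $s\in\{1,2\}$ and $0\le t\le n$. We identify $x_0^1$ with $x_0^2$, calling it $x_0$, and $x_n^1$ with $x_n^2$, calling it $x_n$. The atoms are

$$I(x_0),\qquad D(x_n),\qquad N_{s(p_t)}(x^s_{t-1},x^s_t),\qquad R_{s,c_\ell}(x^s_{t(s,\ell)},y_\ell),$$

for all $s\in\{1,2\}$, $1\le t\le n$, and $1\le\ell\le L$. By (1), sending $x_t^s$ to $*p_1\cdots p_t$ and $y_\ell$ to $z_{(\ell-1)\bmod k}$ is a homomorphism to $\mathfrak A$.

To bound the tree-width, move two pointers from $x_0$ to $x_n$, one along each rail, advancing one pointer by one edge at a time. Both sequences $t(s,\cdot)$ increase, so we can arrange that the pointers visit each pair $(x^1_{t(1,\ell)},x^2_{t(2,\ell)})$. For each move, form a bag from the pointer positions before and after it. These bags have size at most three and give a path decomposition of the rails. For each $\ell$, attach the bag $\{x^1_{t(1,\ell)},x^2_{t(2,\ell)},y_\ell\}$ to a bag containing its first two members.

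Suppose that $e:T\to\mathfrak B$ is a homomorphism. Let $a_t^s$ be coordinate $s$ of the triple $e(x_t^s)$. If $p_t$ is not in row $s$, the $N$-atom gives $a_t^s=a_{t-1}^s$. If $t=t(s,\ell)$, the $N$-atom and the $R$-atom give

$$a_t^s=e(y_\ell)_{c_\ell}(a_{t-1}^s).$$

The atom $I(x_0)$ gives $a_0^1=a_0^2$. Thus $a_n^1$ and $a_n^2$ are obtained by applying the same sequence of functions to the same element. This contradicts $D(x_n)$. ∎

#### Instances without a solution

The idea is to give different values in $M$ to the different words named in each bag. Since $M$ is finite, values must be reused as we move through a tree decomposition. This is possible because a bag containing two nodes misses one of the $k$ hubs, and the functions assigned to that hub can then be changed.

Let $X$ be a set of at most $3(k+1)$ words. A map $\iota:X\to M$ is *faithful* if, for every $i$, it extends to an isomorphism from the substructure $C_i(X)$ of $\mathfrak W^{-i}$ onto a union of components of $\mathfrak M^{-i}$. The empty map counts as faithful.

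**Lemma 4.4.** *Let $X$ be a set of at most $3(k+1)$ words.*

1. *There is a faithful map on $X$, and restrictions of faithful maps are faithful.*
2. *A faithful map $\iota$ on $X$ is injective. If $u,uc\in X$ and $|u|\equiv i\pmod k$, then $F_{i,c}^{\mathfrak M}(\iota(u))=\iota(uc)$.*
3. *If $\iota,\iota'$ are faithful on $X$, then for every $i$ there is an automorphism $\gamma$ of $\mathfrak M^{-i}$ with $\gamma\circ\iota'=\iota$.*

*Proof.* We may assume that $X$ is nonempty.

(1) Take an isomorphism from $C(X)$ onto a summand of $\mathfrak M$. Each component of $\mathfrak W^{-i}$ that meets $X$ is also a component of $C(X)^{-i}$, so its image is a component of $\mathfrak M^{-i}$. Hence the restriction to $X$ is faithful. Faithfulness passes to subsets because the extending isomorphisms send components onto components.

(2) Injectivity is immediate. Since $k\ge2$, we can choose $i'\ne i$. The edge $(u,uc)$ is present in $\mathfrak W^{-i'}$, so the extension of $\iota$ to $C_{i'}(X)$ preserves it.

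(3) The extensions of $\iota'$ and $\iota$ to $C_i(X)$ give an isomorphism between two unions of components of $\mathfrak M^{-i}$. It sends $\iota'(u)$ to $\iota(u)$ for each $u\in X$. Since $\mathfrak M$ is finite, the complements of these unions contain equally many components of each isomorphism type. The isomorphism therefore extends to an automorphism. ∎

**Lemma 4.5.** *If the instance has no solution, then every CQ $T$ over $\sigma$ of tree-width at most $k$ with $T\to\mathfrak A$ satisfies $T\to\mathfrak B$.*

*Proof.* Let $h:T\to\mathfrak A$ be a homomorphism. No $\sigma$-atom of $\mathfrak A$ joins the clique to a node or hub. The part of $T$ mapped to the clique has only $E$-atoms and no loops, so a $(k+1)$-colouring maps it to $\mathfrak B$. We may therefore assume that $h$ takes only nodes and hubs as values.

A permutation $\pi$ of $M$ induces an automorphism of $\mathfrak B$, also written $\pi$. It fixes the numbers, acts coordinatewise on triples, and sends $(f_0,f_1)$ to $(\pi f_0\pi^{-1},\pi f_1\pi^{-1})$.

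Let $S$ be a set of nodes and hubs with $|S|\le k+1$, and let $X_S$ be the set of words named by its nodes. For a faithful map $\iota$ on $X_S$, define $e_\iota:S\to\mathfrak B$ by

$$e_\iota(v)=\big(\iota(v[0]),\iota(v[1]),\iota(v[2])\big),\qquad e_\iota(z_i)=\big(F_{i,0}^{\mathfrak M},F_{i,1}^{\mathfrak M}\big).$$

Call a map on $S$ *good* if it has the form $\pi\circ e_\iota$. The empty map is good, and restrictions of good maps are good.

**Claim 1.** *A good map on $S$ preserves every $\sigma$-atom of $\mathfrak A$ whose arguments lie in $S$.*

It suffices to consider $e_\iota$. The $N$-atoms are preserved by (1), and the $R$-atoms by (1) and Lemma 4.4(2). The atom $I(*)$ is preserved because $*[1]=*[2]$. If $D(v)$ holds, then $v[1]\ne v[2]$ because there is no solution. Since $\iota$ is injective, this atom is preserved too.

**Claim 2.** *If $S\subseteq S'$ and $|S'|\le k+1$, then every good map $\pi\circ e_\iota$ on $S$ extends to a good map on $S'$.*

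If $S'\setminus S$ contains no node, keep $\iota$ and $\pi$. If $S$ contains no node, keep $\pi$ and take any faithful map on $X_{S'}$.

Otherwise $S'$ contains at least two nodes, so it misses some hub $z_i$. Take a faithful map $\iota'$ on $X_{S'}$. By Lemma 4.4(3), there is an automorphism $\gamma$ of $\mathfrak M^{-i}$ such that $\gamma\circ\iota'$ agrees with $\iota$ on $X_S$. The good map $(\pi\gamma)\circ e_{\iota'}$ then agrees with $\pi\circ e_\iota$ on the nodes of $S$. It also agrees on the hubs of $S$, because $\gamma$ fixes $(F_{j,0}^{\mathfrak M},F_{j,1}^{\mathfrak M})$ for every $j\ne i$. This proves the claim.

Now take a rooted tree decomposition of $T$ with bags of size at most $k+1$. For each bag $\beta$ we choose a good map $e_\beta$ on $h(\beta)$, starting with any good map at the root. For a child $\beta'$ of $\beta$, restrict $e_\beta$ to $h(\beta)\cap h(\beta')$ and extend it to $h(\beta')$ by Claim 2.

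Set $e(x)=e_\beta(h(x))$ for any bag $\beta$ containing $x$. This is well defined, since these bags are connected and adjacent choices agree. Every atom of $T$ lies in a bag, so $e$ is a homomorphism by Claim 1. ∎

*Proof of Theorem 4.2.* Suppose there is a solution, and take $T$ from Lemma 4.3. Since $T\to\mathfrak A$, we have $\Delta\wedge\omega\models T$. Lemma 3.1(1) gives $Q\equiv_\Sigma T$.

Suppose there is no solution, but $Q\equiv_\Sigma U$ for a union $U$ of CQs of tree-width at most $k$. By Lemma 3.1(3), the structure $\mathfrak A$ with empty colour predicates satisfies some disjunct $T$ of $U$. This $T$ has no colour atom. It has no $\tau$-atom either: each atom of $T$ has at most $k+1$ distinct variables, while each $\tau$-atom of $\mathfrak A$ has $k+2$ distinct elements.

Thus $T$ is over $\sigma$, and Lemma 4.5 gives $T\to\mathfrak B$. By Lemma 3.1(2), $\Sigma\wedge T\not\models Q$, which contradicts $Q\equiv_\Sigma U$. ∎

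### 4.2 Upper bounds

When every atom fits in a bag, there is a canonical candidate to test.

**Proposition 4.6.** *$\mathrm{Union}(k,r)$ is decidable when $k\ge r-1$.*

*Proof.* Let $U_Q$ be the union of all CQs of tree-width at most $k$ obtained from $Q$ by identifying variables. Clearly $U_Q\models Q$. We show that if $Q\equiv_\Sigma U$ for some union $U$ of tree-width at most $k$, then $\Sigma\wedge Q\models U_Q$. This suffices, since the latter entailment is decidable in GNF.

Let $\mathfrak A\models\Sigma\wedge Q$, and let $\mathfrak A^*$ be its unravelling with bags of size at most $k+1$ [BBV19, Section 2.5]. The bags are indexed by finite sequences of subsets of $\mathfrak A$ of size at most $k+1$. Each bag is a copy of the substructure induced by the last subset, glued to its parent along their common elements.

Then $\mathfrak A^*$ has tree-width at most $k$ and maps to $\mathfrak A$. A homomorphism into $\mathfrak A$ from a CQ of tree-width at most $k$ lifts to $\mathfrak A^*$ along a tree decomposition, so $\mathfrak A^*\models U$. Since $r\le k+1$, the maps from bags to their originals form a guarded bisimulation, so $\mathfrak A^*\models\Sigma$.

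It follows that $\mathfrak A^*\models Q$. The image of $Q$ in $\mathfrak A^*$ is a disjunct of $U_Q$, and it maps to $\mathfrak A$. ∎

For $k=1$ the arity may be arbitrary. The parts of a query then meet in single elements, and we can summarize them by sets of types.

**Proposition 4.7.** *$\mathrm{Union}(1,r)$ is decidable, uniformly in $r$.*

*Proof.* Call a CQ of tree-width at most one a *forest*. Every forest can be written in GF.

We use treeification [BGO14]: from $Q$ and the signature one can compute a GF sentence $Q'$ such that $Q'\models Q$, and every GF sentence over the signature that entails $Q$ also entails $Q'$. So a forest $T$ has $\Sigma\wedge T\not\models Q$ iff it is consistent with $\Sigma\wedge\neg Q'$.

By splitting into cases, write $\Sigma\wedge\neg Q'$ as a finite disjunction of GF sentences $\Theta$, each of which determines the truth values of its own subsentences. Forests are closed under conjunction. By Lemma 2.1, the answer is therefore negative iff one of these $\Theta$ satisfies the following condition:

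$(\dagger)$ There is a model $\mathfrak A$ of $\Sigma\wedge Q$ such that every forest true in $\mathfrak A$ is consistent with $\Theta$.

Fix $\Theta$. The *type* of an element $b$ records which relations, and which subformulas of $\Theta$, hold when all arguments are set to $b$. There are finitely many types.

Take two disjoint models of $\Theta$, and either form their union or glue them by identifying two elements of equal type, one from each. Every subformula of $\Theta$ keeps its truth value on tuples from either model. This follows by induction, since a guarded tuple lies within one of the two models. If a quantifier has its witness in the other model, then its free variables, if any, all denote the glued element, and there the two models agree. So these operations preserve $\Theta$ and all types.

For elements $a,a'$ of a structure $\mathfrak A$, let $\eta(a,a')$ be the set of relational atoms in the variables $x,y$ that hold under $x\mapsto a$, $y\mapsto a'$. For a set $\eta$ of such atoms, call a pair of types $(t,t')$ *$\eta$-compatible* if some model of $\Theta$ has elements of types $t$ and $t'$, possibly equal, that satisfy $\eta$. Compatibility is decidable in GNF.

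A *labelling* of $\mathfrak A$ assigns a nonempty set $L(a)$ of types to each element $a$, subject to one condition. For every guarded pair $(a,a')$, including $a=a'$, and every $t\in L(a)$, there must be $t'\in L(a')$ such that $(t,t')$ is $\eta(a,a')$-compatible.

**Claim.** *$\mathfrak A$ has a labelling iff every forest true in $\mathfrak A$ is consistent with $\Theta$.*

Suppose that $L$ is a labelling and $h:T\to\mathfrak A$ is a homomorphism from a forest. Root each component of $T$. Working downwards, choose types $t_v\in L(h(v))$ so that $(t_v,t_w)$ is $\eta(h(v),h(w))$-compatible whenever $w$ is a child of $v$.

For a root $v$, the condition at $(h(v),h(v))$ supplies a model of $\Theta$ with an element of type $t_v$ satisfying the atoms of $T$ on $v$. For each child $w$ of a variable $v$, glue on a fresh model witnessing compatibility, at the element already chosen for $v$. The disjoint union over all components is a model of $\Theta\wedge T$.

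For the converse, a *tree at $a$* is a connected rooted forest with a homomorphism to $\mathfrak A$ sending the root to $a$. Let $L(a)$ be the set of types $t$ such that every tree at $a$ maps into some model of $\Theta$ with its root sent to an element of type $t$.

For each $t\notin L(a)$, choose a tree at $a$ witnessing this. Join these trees at their roots to obtain a tree $T_a$ at $a$, taking a single variable if there are none. Every homomorphism from $T_a$ into a model of $\Theta$ gives the root a type in $L(a)$. Such a homomorphism exists by hypothesis, so $L(a)\ne\emptyset$.

Now let $(a,a')$ be guarded and $t\in L(a)$. Add a new root to $T_{a'}$, joined to the old root by the atoms $\eta(a,a')$. The result is a tree at $a$, so it maps into a model of $\Theta$ with root type $t$. The old root receives a type $t'\in L(a')$, and $(t,t')$ is $\eta(a,a')$-compatible. This proves the claim.

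With one fresh unary predicate for each type, being a labelling is expressed by a computable GF sentence. Hence $(\dagger)$ reduces to satisfiability in GNF. ∎

Theorem 4.1 follows from Theorem 4.2 and Propositions 4.6 and 4.7.

### 4.3 Constraints without disjunction

For Boolean CQs under guarded TGDs, the assumption $k\ge r-1$ of [BDF+20] is not needed for decidability.

**Theorem 4.8.** *Given $k\ge1$, a finite set $\Sigma$ of guarded TGDs of any arity, and a CQ $Q$, one can decide whether $Q$ is $\Sigma$-equivalent to a union of CQs of tree-width at most $k$. If it is, then it is $\Sigma$-equivalent to a single such CQ.*

*Proof.* We use the following rewriting theorem [BBC18]. From $\Sigma$ and $Q$ one can compute a Datalog program $P$ that accepts a finite structure $T$ iff $\Sigma\wedge T\models Q$. Its goal occurs in no rule body, and every rule not defining the goal has a body atom containing all variables of the rule.

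First close the rules of $P$ under identification of variables. Then replace each intensional atom by an atom on its distinct variables, using a new predicate that records the old predicate and the pattern of repetitions. The resulting program $P'$ is equivalent to $P$. Whenever it accepts, it has a derivation in which every rule is applied injectively.

Let $P_k$ consist of the rules of $P'$ whose bodies, including their intensional atoms, have tree-width at most $k$. It has two properties.

- *Every CQ obtained by fully unfolding a goal rule of $P_k$ has tree-width at most $k$ and entails $Q$ under $\Sigma$.* Heads have distinct variables, so unfolding identifies no variables. Each non-goal rule is guarded, and so has at most $k+1$ variables. Unfolding an atom therefore just attaches one bag to a bag containing that atom. The resulting CQ is accepted by $P$, which gives the entailment.
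- *If $P$ accepts a finite structure $T$ of tree-width at most $k$, then so does $P_k$.* By induction, every derived fact is on a guarded tuple of $T$. Adding these facts leaves the Gaifman graph unchanged, so each injectively applied rule has a body of tree-width at most $k$.

Datalog is preserved under homomorphisms. These two properties and Lemma 2.1 thus show that the answer is positive iff $P_k$ accepts every model of $\Sigma\wedge Q$. Equivalently, $\Sigma\wedge Q$ together with the non-goal rules of $P_k$, read as implications, entails the union of the bodies of its goal rules. This is an entailment in GNF.

Finally, $\Sigma\wedge Q$ has a model that maps homomorphically into all its models, namely the chase. If $Q\equiv_\Sigma U$, then any disjunct of $U$ true in this model is $\Sigma$-equivalent to $Q$. ∎

## 5 Identifying single queries

We now return to GF constraints and show that the union in the theorem of Benedikt, Bourhis, and Vanden Boom cannot be replaced by one query.

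**Theorem 5.1.** *For every $k\ge1$, the problem $\mathrm{Single}(k,2)$ is undecidable, even for a fixed query and constraints with two variables. In particular, it is undecidable whether a CQ is equivalent to an acyclic CQ under a finite set of GF sentences.*

The idea is to offer several alternative seeds, each generating one counter of a two-counter machine. A single query must hold under every alternative, and so it describes both counters at once.

*Proof.* Take a machine with initial state $q_0$, halting state $q_h\ne q_0$, and transitions $\delta=(q,o_1,o_2,q')$. The operation $o_s$ on counter $s$ is an increment, a decrement (blocked at zero), a skip, or a test for zero. It is undecidable whether $q_h$ is reachable from $(q_0,0,0)$ [Min67].

Let $\sigma$ have a unary relation $Z$, a binary relation $S_\delta$ for each transition, and binary relations $E_{ab}$ for $1\le a<b\le k+2$. Let $\tau$ have binary relations $G_j,H_j$ for $1\le j\le k+2$. Put

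$$Q=\exists x_1\dots x_{k+2}\bigwedge_{a<b}E_{ab}(x_a,x_b),\qquad\omega=\bigvee_j\exists xy\;G_j(x,y).$$

For each $j$, the set $\Delta$ contains

$$G_j(x,y)\to Z(x),\qquad G_j(x,y)\to H_j(x,y),\qquad H_j(x,y)\to\exists x\,H_j(y,x).$$

It also contains $G_j(x,y)\to E_{ab}(u_a,u_b)$ for all $a<b$, where $u_j$ is $x$ and every other $u_a$ is $y$. These rules give $\Delta\wedge\omega\models Q$.

Alternative $j=1$ is responsible for the first counter, and each $j\ge2$ for the second. For each $j$ and $\delta$ we add one rule, according to what $\delta$ does to that counter:

$$\begin{aligned}
\text{increment: }&H_j(x,y)\to S_\delta(x,y),&\qquad\text{skip: }&H_j(x,y)\to S_\delta(x,x),\\
\text{decrement: }&H_j(x,y)\to S_\delta(y,x),&\text{zero test: }&G_j(x,y)\to S_\delta(x,x).
\end{aligned}$$

Let $\mathfrak A_j$ be the structure on $\mathbb N$ in which $G_j=\{(0,1)\}$, $H_j$ is the successor relation, and the other $\tau$-relations are empty. Its $\sigma$-atoms are those required by $\Delta$. Thus $Z=\{0\}$, and $S_\delta$ is the graph of the relevant counter operation. Each $\mathfrak A_j$ satisfies $\Delta\wedge\omega$, and every model of $\Delta\wedge\omega$ receives a homomorphism from some $\mathfrak A_j$.

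The template $\mathfrak B$ consists of the pairs $(c,X)$, where $0\le c\le k$ and $X$ is a set of states not containing $q_h$. Its relations are:

- $E_{ab}((c,X),(c',X'))$ iff $c\ne c'$;
- $Z((c,X))$ iff $q_0\in X$;
- $S_\delta((c,X),(c',X'))$ iff $q\in X$ implies $q'\in X'$, where $\delta$ goes from $q$ to $q'$.

Again $Q\not\to\mathfrak B$, so Lemma 3.1 applies to $\Sigma=\Gamma(\mathfrak B,\omega)\cup\Delta$.

Suppose the machine halts by the transitions $\delta_1,\dots,\delta_n$. Consider the path query

$$T=\exists x_0\dots x_n\Big(Z(x_0)\wedge\bigwedge_{t=1}^nS_{\delta_t}(x_{t-1},x_t)\Big).$$

The counter values of the run map $T$ into every $\mathfrak A_j$, so $\Delta\wedge\omega\models T$. A homomorphism from $T$ to $\mathfrak B$ would put $q_h$ in the set assigned to $x_n$, which is impossible. Lemma 3.1(1) gives $Q\equiv_\Sigma T$.

Suppose the machine does not halt, but $Q\equiv_\Sigma T$ for a CQ $T$ of tree-width at most $k$. By Lemma 3.1(3), there are homomorphisms $h_j:T\to\mathfrak A_j$ for all $j$, where the colour predicates are empty. No $\tau$-relation is nonempty in both $\mathfrak A_1$ and $\mathfrak A_2$, so $T$ is over $\sigma$. It has no atom $E_{ab}(v,v)$, because $E_{ab}=\{(0,1)\}$ in $\mathfrak A_a$.

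Take a proper $(k+1)$-colouring $c$ of the Gaifman graph of $T$, and put

$$X(v)=\{q:\text{the configuration }(q,h_1(v),h_2(v))\text{ is reachable}\}.$$

No $X(v)$ contains $q_h$. If $Z(v)$ is an atom of $T$, then $h_1(v)=h_2(v)=0$, so $q_0\in X(v)$. If $S_\delta(v,w)$ is an atom and $\delta$ goes from $q$ to $q'$, then $\delta$ takes $(q,h_1(v),h_2(v))$ to $(q',h_1(w),h_2(w))$. Hence $v\mapsto(c(v),X(v))$ is a homomorphism to $\mathfrak B$. By Lemma 3.1(2), $\Sigma\wedge T\not\models Q$, a contradiction.

The statement about acyclic queries is the case $k=1$, since all relations are at most binary. ∎

## 6 Conclusions

We have classified, by tree-width and arity, when one can decide that a Boolean CQ has an equivalent of bounded tree-width under GF constraints. For unions, the undecidable range is exactly $2\le k\le r-2$. For single queries, it includes every $k\ge1$ and $r\ge2$. Any proposed equivalent can be checked, so in these ranges the size of a smallest one has no computable bound.

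In both reductions $Q$ is equivalent to the seed, which is a union of one-atom queries. The algorithm of [BBV19] therefore accepts every instance we construct. For the same reason, our lower bound for unions does not carry over to hypertree width.

We leave open the exact complexity of $\mathrm{Union}(1,r)$, and that of the problem for guarded TGDs when $k<r-1$. Our reductions fix the query and vary the constraints. We do not know whether some fixed set of GF constraints makes either problem undecidable.
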